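# One-parameter dual feasible functions for bin packing: the best asymptotic performance is 6/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fekete and Schepers obtained a bin packing lower bound with asymptotic worst-case performance 3/4 by maximizing over a fixed one-parameter family of dual feasible functions. We construct such a family with performance 6/7. Like theirs, the bound can be evaluated in linear time for sorted items, although with a large constant. The value 6/7 is optimal: no instance-independent family with $o(C^2)$ distinct members for integer sizes and capacity $C$ does better. We also give a closed-form family with performance 4/5 and small constants, and show that the best performance with $O(C^d)$ members is $1-\Theta(1/d)$.

**Key words.** bin packing – lower bounds – dual feasible functions – worst-case performance

## 1. Introduction

An instance $I$ of the bin packing problem is a list of sizes $x_1,\dots,x_n\in(0,1]$. We seek the least number $\mathrm{OPT}(I)$ of unit bins that hold all items. Exact methods need lower bounds that are quick to evaluate. A common way to get them is to fix a family of *dual feasible functions* in advance, apply each function to the sizes, and keep the largest total. For suitable one-parameter families, the best member can be found by sweeping over the sorted items.

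The volume bound has asymptotic worst-case performance 1/2, and the bound $L_2$ of Martello and Toth [13] has 2/3. Fekete and Schepers [8] reached 3/4 with their bounds $L_*^{(p)}$. Bourjolly and Rebetez [2] proved the same value for a bound of Labbé, Laporte and Mercure. Further fast bounds are due to Crainic et al. [5], and many dual feasible functions are surveyed in [4]. We know of no earlier proof that a fixed one-parameter family exceeds 3/4, and of no limit that applies to all such families.

In this paper we determine how far the method can go. We give a one-parameter family with performance exactly **6/7**, and we show that no one-parameter family does better. The limit depends only on the number of functions, not on their form. We also show that adding one closed-form class of functions to $L_*^{(3)}$ already guarantees 4/5. With $d$ parameters, the optimal loss is of order $1/d$.

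Lower bounds can also be obtained by dividing the value of a heuristic by its guarantee. This gives 4/5 for the linear-time algorithm of [1], 9/11 for First Fit Decreasing [11], and 60/71 for its modified version [12]. All three are below 6/7. Approximation schemes [9] give $1-\varepsilon$ in linear time for fixed $\varepsilon$. They are not confined to a one-parameter family, and we claim no improvement on them.

Section 2 fixes the terminology, and Sect. 3 reduces worst-case analysis to a domination property. Section 4 presents and analyzes the new bounds. Section 5 proves optimality and treats several parameters.

## 2. Bounds from fixed families

Lists may contain repetitions. A list *fits* if its sum is at most 1. The *value* of a list $I$ under a function $v$ is $v(I)=\sum_{x\in I}v(x)$. A function $v:[0,1]\to[0,1]$ is *dual feasible* if every fitting list has value at most 1.

**Definition 1.** A *family* $\mathcal F$ is a set of dual feasible functions that contains the identity and does not depend on the instance. Its bound and asymptotic worst-case performance are
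$$L_{\mathcal F}(I)=\Big\lceil\sup_{v\in\mathcal F}v(I)\Big\rceil,\qquad r_\infty(L_{\mathcal F})=\lim_{s\to\infty}\ \inf_{\mathrm{OPT}(I)\ge s}\frac{L_{\mathcal F}(I)}{\mathrm{OPT}(I)}.$$
The *size* of $\mathcal F$ at capacity $C$ is the number of distinct restrictions of its members to $\{0,1/C,\dots,1\}$.

Clearly $L_{\mathcal F}\le\mathrm{OPT}$. For fixed $p$, the bound $L_*^{(p)}$ uses the functions $U^{(\epsilon)}$ and $u^{(k)}\circ U^{(\epsilon)}$ of [8], with $2\le k\le p$. They form a family of size $O(C)$.

**Theorem 1 (Fekete and Schepers [8]).** *The bound $L_*^{(2)}$ can be computed in time $O(n)$ for sorted items, and $r_\infty(L_*^{(2)})=3/4$.*

Running times count arithmetic operations and comparisons. We use one outside result. Let
$$\mathrm{LP}(I)=\max\Big\{\sum_i\pi_i:\ \pi\ge0,\ \sum_i a_i\pi_i\le1\text{ for all }a\in\mathbb Z_{\ge0}^n\text{ with }\sum_i a_ix_i\le1\Big\}$$
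be the value of the Gilmore–Gomory relaxation, written in dual form.

**Theorem 2 (Hoberg and Rothvoss [10]).** $\mathrm{OPT}(I)\le \mathrm{LP}(I)+O(\log(2+\mathrm{LP}(I)))$.

## 3. Dual feasible functions

The *symmetric extension* of a function $v$ on $[0,\frac12)$ is given by $v(\frac12)=\frac12$ and $v(1-x)=1-v(x)$. We call a dual feasible function $u$ *regular* if it is nondecreasing, takes finitely many values, is right-continuous on $[0,\frac12)$, and satisfies $u(x)+u(1-x)=1$.

A regular function is superadditive, because $(x,y,1-x-y)$ fits. It also satisfies $u(x)\le1/k$ for $x\le1/k$ and integers $k\ge1$. We use both facts freely. The next lemma is the usual symmetrization from the theory of maximal dual feasible functions [3, 4].

**Lemma 1.** *For every instance $I$ there is a regular $u$ with $u(I)\ge\mathrm{LP}(I)$.*

*Proof.* For an optimal $\pi$, let $f(x)=\max\{\sum a_i\pi_i: a\in\mathbb Z^n_{\ge0},\ \sum a_ix_i\le x\}$. This is a nondecreasing, superadditive, right-continuous step function with $f(1)\le1$. Let $u$ be the symmetric extension of its restriction to $[0,\frac12)$. Then $u$ is nondecreasing and $u\ge f$.

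Consider a fitting list. If it has an item $x>\frac12$, the other items have value at most $f(1-x)=1-u(x)$. If its largest item is $\frac12$, the others have value at most $\frac12$. Otherwise its value is at most $f(1)$. □

A *combination* is a finite linear combination with nonnegative coefficients. Its *weight* is the sum of the coefficients.

**Lemma 2.** *Let $q$ be a positive integer. Suppose that every regular function is dominated on $(\frac1{q+1},1]$ by a combination of members of $\mathcal F$ of weight at most $1+\frac1q$. Then*
$$L_{\mathcal F}(I)\ge\tfrac q{q+1}\mathrm{OPT}(I)-O(\log(2+\mathrm{OPT}(I))).$$

*Proof.* Let $I'$ consist of the items larger than $\frac1{q+1}$. Lemma 1 gives $\mathrm{LP}(I')\le(1+\frac1q)L_{\mathcal F}(I)$. Pack $I'$ optimally and add the other items by First Fit. If no new bin is opened, apply Theorem 2. Otherwise all bins but one are filled beyond $\frac q{q+1}$, and the identity gives the claim. □

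We now define three classes of functions as symmetric extensions. Here $[\,\cdot\,]$ is 1 if the condition holds and 0 otherwise. For $x<\frac12$, let
$$\begin{aligned}
A_t(x)&=\tfrac12[x\ge t], && \tfrac13<t\le\tfrac12,\\
B_t(x)&=\tfrac13[x\ge t], && \tfrac14<t\le\tfrac13,\\
E_t(x)&=\tfrac13[x\ge t]+\tfrac16[x>1-2t], && \tfrac14<t\le\tfrac13 .
\end{aligned}$$

**Lemma 3.** *The functions $A_t$, $B_t$ and $E_t$ are dual feasible.*

*Proof.* Only items of size at least $t$ count. Two such items that fit have value at most 1, by monotonicity and symmetry. Four never fit. If three fit, then $t\le\frac13$ and each has size at most $1-2t$, hence value $\frac13$. □

The functions $A_t=u^{(2)}\circ U^{(t)}$ and $B_t=u^{(3)}\circ U^{(t)}$ already occur in $L_*^{(3)}$. The function $E_t$ also rewards items that cannot share a bin with two others of size $t$, in the spirit of a suggestion at the end of Sect. 4 of [8].

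## 4. New classes of lower bounds

### 4.1. The closed-form bound $L_{\mathcal E}$

Let $\mathcal E$ consist of the identity and all $A_t,B_t,E_t$. Each class has at most four moving breakpoints, and they move monotonically with $t$. Hence three sweeps compute $L_{\mathcal E}$ in time $O(n)$ for sorted items.

**Theorem 3.** $r_\infty(L_{\mathcal E})=\frac45$.

*Proof.* Instances with all sizes slightly above $\frac15$ give the upper bound. For the lower bound we apply Lemma 2 with $q=4$.

Let $u$ be regular, and let $\lambda=u(x_0)/x_0$ be the maximum of $u(x)/x$ on $[\frac15,\frac14]$. Then $\lambda x_0\le\frac14$ and $\lambda\le\frac54$. Put
$$W=\tfrac54-\lambda,\qquad \varphi(x)=u(x)-\lambda x,\qquad e(x)=\sup\{\varphi(y): y=0\text{ or }\tfrac15\le y\le x\}.$$
We have $u(x)\le\lambda x+e(x)$ for $x\ge\frac15$. On $[0,\frac12)$ the supremum is attained, and $e$ is a right-continuous step function that vanishes on $[0,\frac14]$.

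Any fitting list can be filled beyond $1-x_0$ with copies of $x_0$, and $\varphi(x_0)=0$. So its $\varphi$-value is at most $1-\lambda(1-x_0)\le W$. The same bound follows for its $e$-value. With $e_1=e(\frac13)$ and $e_2=\max_{x<1/2}e(x)$, we get
$$e(x)+e(1-x)\le W,\qquad 3e_1\le W,\qquad 2e_2\le W.\tag{1}$$

For $0<\ell\le e_2$, let $t(\ell)=\min\{x:e(x)\ge\ell\}$. Then $\varphi(t(\ell))\ge\ell$, and on $[0,\frac12)$,
$$e=3\int_0^{e_1}B_{t(\ell)}\,d\ell+2\int_{e_1}^{e_2}A_{t(\ell)}\,d\ell.\tag{2}$$
The right-hand side is a combination of weight $e_1+2e_2$.

*Case 1: $e_1+2e_2\le W$.* Add a multiple of $A_{1/2}$ to obtain a combination $h$ of weight $W$. By (1) and symmetry, $h\ge e$ everywhere. So $\lambda\,\mathrm{id}+h$ is as required.

*Case 2: $\Delta=e_1+2e_2-W>0$.* By (1), $\Delta\le e_1$ and $\Delta\le2(e_2-e_1)$. For $y\le\frac13<z<\frac12$ we claim that
$$\varphi(y)+2\varphi(z)>W\ \Longrightarrow\ z>1-2y.\tag{3}$$
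Indeed, $(y,z,z)$ does not fit, so $u(y)+2u(z)>W+\lambda=\frac54$. As $u(z)\le\frac12$, this gives $2u(y)+u(z)>1$, and $(y,y,z)$ does not fit.

In (2), replace the levels $(e_1-\Delta,e_1]$ and $(e_2-\frac\Delta2,e_2]$ by $3\int_{e_1-\Delta}^{e_1}E_{t(\ell)}\,d\ell$. The resulting combination $h$ has weight $W$ and equals $e$ on $[0,\frac13]$.

Let $\frac13<x<\frac12$. If $W-2e(x)<\ell\le e_1$, then $e(x)>e_1$, and (3) gives $x>1-2t(\ell)$. So the second steps of the functions $E_{t(\ell)}$ contribute at least $\max\{0,e(x)-e_2+\frac\Delta2\}$ and at most $\frac\Delta2$. Therefore
$$e(x)\le h(x)\le\min\{e(x)+\tfrac\Delta2,\ e_2\}.$$

Thus $g=\lambda\,\mathrm{id}+h$ dominates $u$ on $[\frac15,\frac12]$. By (1), it also does so at $1-x$ whenever $x<\frac12$ and $h(x)=e(x)$.

Suppose instead that $h(x)>e(x)$. Choose $y\in(\frac14,\frac13]$ and $z<\frac12$ with $\varphi(y)=e_1$ and $\varphi(z)=e_2$. Then $y<x<z$ and $e(x)\le u(x)-\lambda y$. From $u(y)+2u(z)\le\frac43$ we get $\Delta\le\frac1{12}-\lambda(y+2z-1)$. Hence
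$$g(x)-u(x)\le\lambda(z-y)+\tfrac\Delta2\le\tfrac1{24}+\tfrac\lambda2(1-3y)<\tfrac14,$$
and $g(1-x)=\frac54-g(x)\ge u(1-x)$. □

### 4.2. The bound $L_{\mathcal T}$

For $t\in[0,\frac12]$, take the multiples of $\frac1{120}$, the number $\frac17$, and the twelve numbers
$$t,\ \ 2t,\ \ 4t,\ \ \tfrac12-t,\ \ \tfrac23-t,\ \ \tfrac34-t,\ \ \tfrac{1-t}2,\ \ \tfrac{1-t}3,\ \ \tfrac{1-t}4,\ \ \tfrac{1-3t}2,\ \ \tfrac{1+2t}6,\ \ \tfrac{1+3t}6 .$$
The set $T(t)$ of *breakpoints* consists of those lying in $[0,1]$ and their images under $x\mapsto1-x$. Its *cells* are the single breakpoints and the open intervals between consecutive breakpoints. Note that $T(0)\subseteq T(t)$.

**Definition 2.** The family $\mathcal T$ consists of the identity and all dual feasible functions that vanish on $[0,\frac17]$ and, for some $t$, are constant on each cell of $T(t)$.

A *pattern* is a fitting list $x_1\le\dots\le x_m$ with $x_1>\frac17$. Thus $m\le6$.

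**Lemma 4.** *A subfamily of size $O(C)$ yields the same bound as $\mathcal T$. For sorted items, $L_{\mathcal T}$ can be computed in time $O(n)$.*

*Proof.* A list of cells in $(\frac17,1]$ is realized by a pattern exactly if the left endpoints sum to less than 1, or they sum to 1 and all the cells are points. The breakpoints are affine in $t$. So $[0,\frac12]$ splits into finitely many points and intervals, on each of which the order of the breakpoints and the realizable lists stay the same.

On each such range, the admissible vectors of cell values form a fixed polytope. Since $v(I)$ is linear in the cell values, only the vertices are needed. This gives a finite table of pairs (range, vertex) that does not depend on $I$.

Fix a table entry and let $t$ increase. The value of an item changes only when one of the at most 24 moving breakpoints reaches or leaves it. Each breakpoint meets each item at most once, and it meets them in sorted order. Merging these event lists and updating the total takes time $O(n)$. The same count for the points $i/C$ gives $O(C)$ restrictions. □

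The table is large, and we have not enumerated it.

### 4.3. Worst-case performance of $L_{\mathcal T}$

**Theorem 4.** *Every instance satisfies $L_{\mathcal T}(I)\ge\frac67\mathrm{OPT}(I)-O(\log(2+\mathrm{OPT}(I)))$, and $r_\infty(L_{\mathcal T})=\frac67$.*

The upper bound on $r_\infty$ follows from Lemma 4 and Theorem 5 below. By Lemma 2, it remains to dominate a given regular $u$ on $(\frac17,1]$ by a combination of members of $\mathcal T$ of weight $\frac76$. If this is possible, we say that $u$ is *covered*.

Once $t$ is chosen, define the *envelope* $\bar u$ as follows. It is zero on $[0,\frac17]$, and on every other cell it equals the maximum of $u$ on that cell. For a pattern, choose $y_i$ in the cell of $x_i$ with $u(y_i)=\bar u(x_i)$, and write
$$u_i=u(y_i),\qquad S=u_1+\dots+u_m .$$
Then $u_1\le\dots\le u_m$ and $y_i<x_i+\frac1{120}$. Moreover, $x_i$ and $y_i$ lie on the same side of every breakpoint. Since $y_2+\dots+y_m<\frac67+\frac5{120}<1$, we have
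$$S\le1+u_1.\tag{4}$$

For a cell $Q$, let $w(Q)=\max_Qu-\min_Qu$. A *tight pair at $Q$* is a pattern with $m=2$ and $x_1,1-x_2\in Q$. It has $S=1+w(Q)$. For every other pattern with $m\le2$, the $y_i$ fit, so $S\le1$. We call a cell $Q\subset(0,\frac12)$ *heavy* if $w(Q)>\frac16$.

**Lemma 5.** *If $p=u(\frac13)\le\frac16$, then $u$ is covered.*

*Proof.* Use the cells of $T(0)$. By (4), patterns with $m\ge3$ have $S\le1+p$. If no cell is heavy, then $\frac67\bar u\in\mathcal T$ and we are done. Otherwise there are one or two heavy cells, and they lie in $(\frac13,\frac12)$.

For a heavy cell $Q$ and $s\in Q$, let $v_s$ agree with $\bar u$ outside $Q\cup(1-Q)$. For $x\in Q$, let $v_s(x)$ be $\min_Qu$ if $x<s$ and $\max_Qu$ otherwise, and put $v_s(1-x)=1-v_s(x)$. Then $v_s\le\bar u$, the function $v_s$ is constant on the cells of $T(s)$, and tight pairs at $Q$ have $v_s$-value at most 1. Weighting the jump points $s\in Q$ of $u$ in proportion to their jumps gives a convex combination of the $v_s$ that dominates $u$ on $(\frac17,1]$. If $Q$ is the only heavy cell, then $\frac67v_s\in\mathcal T$ and we are done.

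Now let $Q_1,Q_2$ be heavy, with $w_j=w(Q_j)$. Then $p+w_1+w_2\le\frac12$. Put
$$h(x)=(w_1-\tfrac16)[1-x\in Q_1]-(w_2-\tfrac16)[1-x\in Q_2].$$
For $s\in Q_1$, consider the nonnegative function $v_s+h$. A pattern with an item in $1-Q_1$ has value at most $1+p+w_1-\frac16<\frac76$. A pattern with an item in $1-Q_2$ has value at most $1+w_2-(w_2-\frac16)=\frac76$. All other patterns have value at most $S\le\frac76$. Hence $\frac67(v_s+h)\in\mathcal T$.

In the same way, $\frac67(v_s-h)\in\mathcal T$ for $s\in Q_2$. Averaging the two convex combinations cancels $h$. □

From now on assume $u(\frac13)>\frac16$, and choose
$$t=\min\{x:u(x)>\tfrac16\}\in(\tfrac16,\tfrac13].$$
Items smaller than $t$ have value at most $\frac16$. A list of total size at most $1-t$ has value at most $\frac56$, because $t$ can be added to it. In particular,
$$u(\tfrac{1-t}2)\le\tfrac5{12},\qquad u(\tfrac{1-t}4)\le\tfrac5{24}.\tag{5}$$

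**Lemma 6.** *Every pattern with $m\ge3$ has $S\le\frac76$.*

*Proof.* By (4) we may assume $x_1\ge t$. Then $m\le5$.

*Case $m=3$, $x_3>\frac12$.* Here $x_2<\frac13$ and $x_3\le1-2t$, so $u_3\le\frac23$. If $x_2\le\frac14$, we are done. Otherwise $x_1<\frac14$ and $x_3<\frac34-t$. Then $y_1+y_3\le1-t$, and $S\le\frac56+\frac13$.

*Case $m=3$, $x_3\le\frac12$.* We have $u_1\le\frac13$, and $u_2\le\frac5{12}$ by (5). The claim follows if $x_2\le\frac13$ or $x_3\le\frac{1-t}2$. Otherwise $x_1<\frac{1+3t}6$ and $x_3<\frac23-t$, so $2y_1+y_3\le1$. Hence $u_1+u_3\le\frac12(1+u_3)\le\frac34$, and $S\le\frac34+\frac5{12}$.

*Case $m=4$, $x_4\le\frac13$.* It suffices to show $y_1+y_2+y_3\le1-t$. This is clear if $x_3\le\frac{1-t}3$. Otherwise $x_1\le\frac{1+2t}6$, $x_2\le\frac{1-t}3$ and $x_3\le\frac12-t$. These three breakpoints sum to $1-t$.

*Case $m=4$, $x_4>\frac13$.* Here $t<\frac29$, $x_3<\frac13$ and $x_4<\frac12$. If $x_3>\frac14$, then $y_1+y_2+y_4<\frac34+\frac3{120}<1-t$, and $S\le\frac56+\frac13$. So let $x_3\le\frac14$. If $x_4\le\frac{1-t}2$, then $S\le\frac34+\frac5{12}$. Otherwise $x_2\le\frac{1-t}4$, and $S\le\frac5{12}+\frac14+\frac12$.

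*Case $m=5$.* Here $t\le\frac15$, $x_2\le\frac{1-t}4$ and $x_5<\frac13$. If $x_5\le\frac14$, then $S\le\frac5{12}+\frac34$. Otherwise $y_1+\dots+y_4<\frac34+\frac4{120}<1-t$, and $S\le\frac56+\frac13$. □

If no cell of $T(t)$ is heavy, then $\frac67\bar u\in\mathcal T$ and $u$ is covered. So let $Q$ be heavy. By the choice of $t$, it lies in $(\frac13,\frac12)$ and is the only heavy cell. Put $\alpha=\min_Qu$ and $\beta=\max_Qu$, and choose $b\in Q$ with $u(b)=\beta$. Then
$$u(\tfrac13)\le\alpha<\beta-\tfrac16\le\tfrac13,\qquad u(\tfrac16)\le\tfrac\alpha2,\qquad b<2t.\tag{6}$$
The last inequality holds because $2t$ is a breakpoint and $u(2t)>\frac13>\alpha$.

If $\beta\le\frac5{12}$, then $\alpha<\frac14$. If $\beta>\frac5{12}$, then $Q$ lies to the right of $\frac{1-t}2$, by (5). With $b<2t$ and superadditivity, this gives
$$\beta>\tfrac5{12}\ \Longrightarrow\ t>\tfrac15\ \text{ and }\ u(\tfrac{1-3t}2)\le\alpha-\tfrac16.\tag{7}$$

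Only tight pairs at $Q$ have $S>\frac76$. We will transfer part of the rise of $u$ on $Q$ to functions $A_s$. The next two lemmas show that the other patterns leave enough room for this.

**Lemma 7.** *If $x_1,\dots,x_{m-1}$ lie to the left of $Q$, and $x_m$ lies in $Q$ or between $Q$ and $1-Q$, then $S\le\frac43+\alpha-\beta$.*

*Proof.* We have $u_i\le\alpha$ for $i<m$, and $u_m\le1-\beta$. Since $x_m>\frac13$, we have $m\le5$. It always suffices to show $S\le\alpha+\frac56$. If $\beta\le\frac5{12}$, it suffices to show $S\le\alpha+\frac{11}{12}$.

*Case $m\le3$.* Here $S\le2\alpha+1-\beta$, and $\alpha<\frac13$.

*Case $m=4$, $x_4>\frac12$.* Here $x_1<\frac16$, $x_2<\frac15$ and $x_3<\frac14$. Thus $u_1\le\frac\alpha2$ and $u_3\le\min\{\alpha,\frac14\}\le\frac\alpha2+\frac18$. So $S\le\alpha+\frac{13}{40}+1-\beta$.

*Case $m=4$, $x_4\le\frac12$.* If $x_2<t$, then $S\le\frac13+\alpha+\frac12$. So let $x_2\ge t$.

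- If $\beta>\frac5{12}$, then $x_4>\frac{1-t}2$ and hence $x_1<\frac{1-3t}2$. Now (4) and (7) give $S\le\alpha+\frac56$.
- If $\beta\le\frac5{12}$, then $u_2\le\frac14$, and we show $u_1+u_2+u_4\le\frac{11}{12}$. This holds if $x_4\le\frac{1-t}2$ or $x_1<t$. Otherwise $x_2\le\frac{1-t}4$, and it follows from (5).

*Case $m=5$, $x_2\le\frac16$.* Here $u_1+u_2\le\alpha$ and $x_5<\frac12$. We show $u_3+u_4+u_5\le\frac56$. This is clear if $x_4<t$. Otherwise $t\le x_4<\frac5{21}$, so $y_3+y_4+y_5<\frac57+\frac3{120}<1-t$.

*Case $m=5$, $x_2>\frac16$.* Here $x_1<\frac16$, $x_4<\frac15$ and $x_5<\frac25$. Hence $u_4+2u_5\le1$, and
$$S\le\tfrac\alpha2+3u_4+\tfrac12(1-u_4)\le\alpha+\tfrac12+2u_4 .$$
This is at most $\alpha+\frac9{10}$, which suffices if $\beta\le\frac5{12}$. Otherwise $x_4<t$ by (7), and it is at most $\alpha+\frac56$. □

**Lemma 8.** *If all $x_i$ lie to the left of $Q$, then $S\le\frac32+2\alpha-2\beta$.*

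*Proof.* All $u_i$ are at most $\alpha$. As $\beta\le\frac12$, either of the bounds $S\le2\alpha+\frac12$ and $S\le2\alpha+1-\beta$ suffices. The first holds for $m\le3$.

*Case $m=4$.* If $x_1<t$, then $S\le\frac16+3\alpha\le2\alpha+\frac12$. Otherwise $x_2\le\frac12-t$. Then $y_1+y_2+b\le1$, so $u_1+u_2\le1-\beta$.

*Case $m=5$.* We have $y_3+y_4<\frac{10}{21}+\frac2{120}<\frac12$. Hence $u_2+u_3\le u_3+u_4\le\frac12$.

- If $x_3<t$, then $S\le\frac12+2\alpha$.
- If $x_2\ge t$, then $x_1\le1-4t$, so $y_1+2b\le1$. Thus $S\le(1-2\beta)+\frac12+2\alpha$.
- If $x_2<t\le x_3$ and $\beta\le\frac5{12}$, then $S\le\frac13+\frac14+2\alpha$, while $\frac32-2\beta\ge\frac23$.
- If $x_2<t\le x_3$ and $\beta>\frac5{12}$, then $x_1\le\frac{1-3t}2$. By (7), $u_1+u_2\le\alpha$, so $S\le\alpha+\frac12+\alpha$.

*Case $m=6$.* Here $x_1\le\frac16$ and $x_4<\frac15$. If $Q$ lies to the right of $\frac25$, then $2u_4\le\alpha$. Since $y_5+y_6<\frac37+\frac2{120}<\frac12$, we get $S\le2\alpha+\frac12$.

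Otherwise $b<\frac25$, so $u_4\le1-2\beta$. Therefore
$$u_1+u_2+u_3\le\tfrac\alpha2+2u_4\le2\alpha+\tfrac12u_4\le2\alpha+\tfrac12-\beta.$$
Also $y_4+y_5+y_6<\frac47+\frac3{120}<1-b$, so $u_4+u_5+u_6\le1-\beta$. Adding the two bounds gives the claim. □

*Proof of Theorem 4.* It remains to cover $u$ in the situation of (6). Let $J=(\alpha+\frac16,\beta]$, and let $\omega=\beta-\alpha-\frac16$ be its length. For $\ell\in J$, the point $s(\ell)=\min\{x:u(x)\ge\ell\}$ lies in $Q$. Hence
$$G=2\int_JA_{s(\ell)}\,d\ell$$
is a combination of members of $\mathcal T$ of weight $2\omega$.

The value $G(x)$ is the length of $[0,u(x)]\cap(J\cup(1-J))$. So $u(x)-G(x)$ is a nonnegative, nondecreasing function of $u(x)$. Let $v$ be the envelope of $u-G$. Then $v(x_i)=u_i-G(y_i)$, and $v+G\ge u$ on $(\frac17,1]$. It suffices to prove that every pattern satisfies
$$S-\sum_iG(y_i)\le\tfrac76-2\omega,\tag{8}$$
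for then $v/(\frac76-2\omega)\in\mathcal T$.

Now $G(y_i)$ is $0$ if $x_i$ lies to the left of $Q$. It is $2\omega$ if $x_i$ lies in or to the right of $1-Q$, and it is $\omega$ otherwise. Write $\sum_iG(y_i)=\kappa\omega$. For $\kappa=0$, inequality (8) is Lemma 8, and for $\kappa=1$ it is Lemma 7. For $\kappa\ge2$ it follows from $S\le\frac76$, unless the pattern is a tight pair at $Q$. In that case $S=\frac76+\omega$ and $\kappa=3$, so (8) holds with equality. □

## 5. Limits of fixed families

### 5.1. Optimality of 6/7

To detect that three items barely overfill a bin, a function must jump at each of their sizes. Such triples have two degrees of freedom, while a monotone function has few large jumps. Limits of a related kind, on approximating knapsack polytopes with few inequalities, appear in [7].

**Theorem 5.** *Let $C\ge1000$, and let $N$ dual feasible functions be given. There is a list $J$ of three multiples of $1/C$ such that $k$ copies of $J$ need at least $\frac76k$ bins for every $k$, while each given function $v$ has*
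$$v(J)<1+50\sqrt N/C.$$
*Consequently, every family $\mathcal F$ of size $o(C^2)$ has $r_\infty(L_{\mathcal F})\le\frac67$.*

*Proof.* Take multiples $c\in[\frac16,\frac15]$ and $b\in(\frac27,\frac3{10}]$ of $1/C$. There are at least $(\frac C{30}-1)(\frac C{70}-1)>C^2/2500$ choices. Put $a=1-b-c+1/C>\frac12$ and $J=(a,b,c)$.

Give $a,b,c$ the ranks $4,2,1$. We claim that each bin has total rank at most 6. Without $a$, this follows from $b>\frac27$ and $c>\frac17$. Beside $a$ there is less room than $b+c$, and $c\le b\le2c$, so the other items have total rank at most 2. Hence $k$ copies of $J$ need at least $\frac76k$ bins.

Replacing $v(x)$ by $\sup_{y\le x}v(y)$ preserves dual feasibility, so assume that each $v$ is nondecreasing. Let $\eta=50\sqrt N/C$, and suppose $v(J)\ge1+\eta$. Reducing $b$ or $c$ by $1/C$ makes $J$ fit. Therefore
$$v(b)-v(b-1/C)\ge\eta,\qquad v(c)-v(c-1/C)\ge\eta .$$
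At most $1/\eta$ multiples of $1/C$ carry such a jump. So the $N$ functions together exclude at most $N/\eta^2=C^2/2500$ choices, and at least one choice remains. □

### 5.2. Several parameters

The last result concerns only the size of a family. We do not claim linear-time evaluation for it.

**Theorem 6.** *Let $d\ge1$ be a fixed integer.*

*(a) Some family $\mathcal F$ of size $O(C^d)$ has $r_\infty(L_{\mathcal F})\ge1-\frac1{2d+3}$.*

*(b) Every family $\mathcal F$ of size $o(C^{d+1})$ has $r_\infty(L_{\mathcal F})\le1-\frac1{12d+2}$.*

*Proof.* (a) Put $q=2d+2$. For $t_1,\dots,t_d\in[0,\frac12]$, let $\Lambda$ consist of $0,\frac1{q+1},\frac12,1$ and all $t_i$ and $1-t_i$. The breakpoints are the numbers $a+jD/q^2$ in $[0,1]$, where $a\in\Lambda$, $j\in\{0,\dots,q^2\}$, and $1-D$ is a sum of at most $q$ members of $\Lambda$, with repetitions allowed.

Take the identity and the dual feasible functions that vanish on $[0,\frac1{q+1}]$ and are constant on the cells. As in Lemma 4, the parameter space splits into finitely many pieces, each with a fixed polytope of which only the vertices are needed. Breakpoints meet multiples of $1/C$ on $O(C)$ hyperplanes in $\mathbb R^d$. Their arrangement has $O(C^d)$ faces [6], which bounds the size.

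Given a regular $u$, choose $t_i=\min\{x:u(x)\ge i/q\}$. Then $u$ varies by at most $1/q$ on each cell of $\Lambda$. Let $x_1,\dots,x_m>\frac1{q+1}$ fit, so that $m\le q$. Let $y_i$ maximize $u$ on the cell of $x_i$ in the full set of breakpoints. Let $a_i$ be the largest member of $\Lambda$ not exceeding $x_i$, and put $D=1-\sum a_i$.

If $D=0$, then $y_i=x_i$ for all $i$. Otherwise $0\le y_i-a_i\le x_i-a_i+D/q^2$, so the offsets $y_i-a_i$ sum to at most $(1+\frac1q)D$. Without the largest one, say that of $y_k$, they sum to at most $(1-\frac1{q^2})D<D$. Moving $y_k$ close enough to $a_k$, within its cell of $\Lambda$, thus makes the $y_i$ fit. In both cases $\sum u(y_i)\le1+\frac1q$, and Lemma 2 applies to the envelope.

(b) Put $q=4d$ and $\delta=\frac1{2q(q+1)}$, and let $C$ be large. For $i=1,\dots,2d$, choose $s_i$ independently and uniformly among the multiples of $1/C$ in $[\frac i{q+1}+\delta,\frac i{q+1}+2\delta]$. Let $s_i'=1-s_i+1/C>\frac12$. Give $s_i$ rank $i$ and $s_i'$ rank $q+1-i$.

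A list of these sizes fits exactly if its total rank is at most $q$. Such a list has size at most $\frac q{q+1}+2q\delta=1$. Conversely, a list of larger rank does not fit if it has no primed item or at least two. If its only primed item is $s'_i$, the others have total rank at least $i$. Whether there is one of them or several, their total size is at least $s_i$, so the list does not fit.

Let $J$ consist of the $2d$ pairs $(s_i,s_i')$ and $dq$ further copies of $s_1$. Counting ranks shows that $k$ copies of $J$ need at least $(3d+\frac12)k$ bins.

Fix $\eta>0$ and a dual feasible $v$, which we may again assume to be nondecreasing. By the jump argument of Theorem 5, each pair has value at least $1+\eta$ with probability $O(1/(\eta C))$. These events are independent. A union bound over $o(C^{d+1})$ functions therefore gives a choice of $J$ for which each function has at most $d$ such pairs.

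An item of rank $r$ has value at most $1-(q-r)v(s_1)$. So any pair, together with $q$ copies of $s_1$, has value at most $2+v(s_1)\le2+\frac1q$. Hence
$$v(J)\le d(1+\eta)+d\,(2+\tfrac1q)=3d+\tfrac14+d\eta .$$
Letting $\eta\to0$ gives $r_\infty(L_{\mathcal F})\le\frac{12d+1}{12d+2}$. □

## 6. Conclusions

The best asymptotic performance of a fixed family of size $O(C)$ is exactly 6/7, and it stays 6/7 for all larger subquadratic sizes. Two questions remain open. The first is whether a short list of closed-form classes attains 6/7, as three classes attain 4/5. The second is the exact optimal performance for size $O(C^d)$ when $d\ge2$.
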